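# No Step Size Rule Improves the Worst-Case Order of Tseng's Splitting Algorithm for Smooth Convex Minimization, with Application to Image Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many variants of Tseng's splitting algorithm differ mainly in their linesearch. For the plain forward-backward algorithm, well-chosen step sizes are known to improve the rate $O(1/N)$ by a power of $N$. We prove that this is impossible for Tseng's algorithm. For each $N$, there is a single smooth convex problem on which every sequence of nonnegative step sizes leaves an error of order at least $1/N$ at each of the first $N$ iterates. The bound therefore covers all linesearches and all adaptive or random rules. Its order is sharp, and it persists for arbitrary inertial parameters in $[0,1/5]$. For the algorithm without inertia, we also treat two models of image recovery. The best possible order for least squares is $N^{-4/3}$, whereas for LASSO no rule has a worst-case rate better than $N^{-1-o(1)}$.

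## 1. Introduction and Preliminaries

Image recovery and many other inverse problems lead to the convex minimization problem
$$\min\{F(k)=f(k)+g(k):k\in H\}.\tag{1}$$
Here $H$ is a real Hilbert space, $f$ is convex with a Lipschitz gradient, and $g$ is proper, lower semicontinuous, and convex. We scale the problem so that $\nabla f$ is $1$-Lipschitz. We write $k_*$ for a minimizer and $R=\|k^0-k_*\|$.

The forward-backward splitting algorithm (FBS) [1, 2] is
$$k^{n+1}=\mathrm{prox}_{\alpha_n g}(k^n-\alpha_n\nabla f(k^n)).\tag{2}$$
With $\alpha_n=1$, its error after $N$ steps is $O(R^2/N)$. The inertial method FISTA of Beck and Teboulle [3] attains $O(R^2/N^2)$.

Tseng [4] added a correction to (2). His algorithm is
$$k^{n+1}=S_{\alpha_n}(k^n),\tag{3}$$
where
$$S_\alpha(x)=p-\alpha(\nabla f(p)-\nabla f(x)),\qquad p=\mathrm{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$
We let $S_0$ be the identity. For $g=0$, this is the extragradient method of Korpelevich [5].

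Bello Cruz and Nghia [6] studied linesearches for (2). Kankam, Cholamjiak, and Cholamjiak [7] combined an inertial step with two Tseng steps governed by a joint linesearch. They obtained weak convergence for summable inertial parameters and step sizes bounded away from zero. Their experiments gave better restored images than FISTA after the same number of iterations. This raises the question of how fast such a method can be made by a better linesearch.

For FBS, step sizes alone do improve the rate. Young's Chebyshev steps [8] give the accelerated order on quadratics. Altschuler and Parrilo [9] and Grimmer, Shu, and Wang [10] obtained acceleration for all smooth convex functions. Bok and Altschuler [11] extended the rate $O(N^{-\log_2(1+\sqrt2)})$ to (1). The lower bounds in [12–14] limit this effect for gradient descent. They concern schedules fixed in advance, with a hard function that depends on the schedule, and so they do not apply to linesearches. For the extragradient method, Wu, Zheng, Cai, and Luo [15] obtained acceleration on biaffine min-max problems by power-law step sizes.

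We answer the question for Tseng's algorithm. In each of our lower bounds, the problem is fixed first and the estimate holds for all step sizes. A rule may therefore make unlimited trial evaluations, or even know the solution. Table 1 summarizes the results.

**Table 1:** Worst-case order of $F(k^N)-\min F$ for $R=1$.

| Problem class | Method (3), best possible steps | FBS, known steps | FISTA |
|---|---|---|---|
| Smooth convex, $g=0$ | $\Theta(N^{-1})$ (Theorem 3, Remark 4) | $O(N^{-1.27})$ | $O(N^{-2})$ |
| Least squares | $\Theta(N^{-4/3})$ (Theorem 6) | $O(N^{-2})$ | $O(N^{-2})$ |
| LASSO | at least $N^{-1-o(1)}$ (Theorem 8) | $O(N^{-1.27})$ | $O(N^{-2})$ |

Theorem 3 also covers the algorithm of [7], with any linesearch, when its inertial parameters are at most $1/5$.

The obstruction is that a long Tseng step evaluates the gradient beyond the minimizer. If $f$ is steep there, the iterate is thrown far back on the side from which it came. We construct a separable function for which every long step does this to some coordinates, regardless of when the step is taken.

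Two ingredients have precedents. Scalar functions with abruptly changing curvature were used against the heavy-ball method in [16]. Averaging logarithms of contraction factors is classical in potential theory and was applied to step sizes in [17]. We use this averaging through Jensen's inequality, $\int e^h\,dP\ge\exp\int h\,dP$ for a probability measure $P$.

## 2. Main Theorem

We study the following scheme, in which the parameters may be selected in any way.

**Algorithm 1.** Inertial Tseng algorithm with free step sizes.

*Initialization:* choose $k^{-1}=k^0\in H$.

*Iterative step:* for $n\ge0$, select $\theta_n,\alpha_n,\beta_n\ge0$.

*Step 1.* Put $x^n=k^n+\theta_n(k^n-k^{n-1})$.

*Step 2.* Put $y^n=S_{\alpha_n}(x^n)$.

*Step 3.* Put $k^{n+1}=S_{\beta_n}(y^n)$.

The algorithm of [7] has $\alpha_n=\beta_n$. The usual inertial Tseng method has $\beta_n=0$, and (3) has $\theta_n=\beta_n=0$. Throughout this section, $g=0$.

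We begin in one dimension. Fix $a\ge2$ and $\omega\ge1$, and define
$$\varphi(y)=\begin{cases}y,&y\le0,\\[2pt] \dfrac ya\exp\Big(-\dfrac{\operatorname{dist}(\ln y,\,200\omega\mathbb Z)}{100}\Big),&y>0.\end{cases}\tag{4}$$
For $y>0$, we have $e^{-\omega}/a\le\varphi(y)/y\le1/a$, and $y\varphi'(y)/\varphi(y)\in\{0.99,1.01\}$ almost everywhere. Hence, almost everywhere,
$$\frac{0.99e^{-\omega}}a\le\varphi'\le1\ \text{ on }\mathbb R,\qquad \varphi'\le\frac3{2a}\ \text{ on }(0,\infty).\tag{5}$$
Call $y>0$ a *peak* if $\ln y\in200\omega\mathbb Z$. At a peak, $\varphi(y)=y/a$.

We measure the size of $y>0$ by
$$V(y)=\frac{\omega}{a(e^\omega-1)}\int_1^y\frac{dz}{\varphi(z)}.$$
Its derivative with respect to $\ln y$ is
$$yV'(y)=\frac{\omega}{e^\omega-1}\exp\Big(\frac{\operatorname{dist}(\ln y,\,200\omega\mathbb Z)}{100}\Big)\le2\omega.\tag{6}$$
The integral of this derivative over one period is $200\omega$. Thus $V(y)=\ln y$ at every peak, and by monotonicity,
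$$|V(y)-\ln y|\le200\omega\qquad(y>0).\tag{7}$$

For $\alpha\ge0$, put $u=\alpha/a$ and
$$\varepsilon(\alpha)=\begin{cases}2\omega e^{-\omega}u,&u<2,\\ \omega,&u\ge2,\end{cases}\qquad
\gamma(\alpha)=\begin{cases}-\varepsilon(\alpha),&u<2,\\ \ln(\alpha u/2)-400\omega,&u\ge2,\end{cases}$$
$$\ell(\alpha)=\begin{cases}1,&u\le2/3,\\ 3,&2/3<u\le1,\\ 4\alpha u,&u>1,\end{cases}\qquad h=3\gamma-6\varepsilon-\ln\ell.\tag{8}$$

**Lemma 1.** *The map $S(y)=y-\alpha\varphi(y-\alpha\varphi(y))$ has the following properties.*

1. *$S(0)=0$, and $S(y)\ge(\sqrt5/3)\,y$ for $y>0$.*
2. *$V(S(y))\ge V(y)-\varepsilon(\alpha)$ for $y>0$.*
3. *For each $M>0$, there is $y\in(0,M]$ with $V(S(y))\ge V(M)+\gamma(\alpha)$.*
4. *Every difference quotient $D$ of $S$ on $[0,\infty)$ satisfies $|D|+|1-D|\le\ell(\alpha)$.*

*Proof.* Let $y>0$ and write $p=y-\alpha\varphi(y)=(1-v)y$. If $p\le0$, then $S(y)\ge y$, which gives parts 1 and 2.

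Suppose that $p>0$. Since $\varphi(y)/y^{0.99}$ is nondecreasing,
$$S(y)/y\ge1-v(1-v)^{0.99}\ge1-4^{-0.99}>0.746>\sqrt5/3.$$
This proves part 1. Moreover, $p\le S(y)\le y$, so
$$\int_{S(y)}^y\frac{dz}{\varphi(z)}\le\frac{y-S(y)}{\varphi(p)}=\alpha.$$
It follows that $V(y)-V(S(y))\le2\omega e^{-\omega}u$. By part 1 and (6), this difference is also at most $2\omega\ln(3/\sqrt5)\le\omega$. This proves part 2.

For $u<2$, part 3 follows by taking $y=M$. For $u\ge2$, take the largest peak $y\le M$. Then $\ln y=V(y)\ge V(M)-200\omega$. Since $p=(1-u)y<0$,
$$S(y)=y+\alpha(u-1)y\ge\alpha uy/2.$$
Now (7) gives part 3.

Finally, every difference quotient has the form
$$D=1-\alpha d_2(1-\alpha d_1),\qquad 0\le d_1\le\frac3{2a},\quad 0\le d_2\le1.$$
If $u\le1$, the points $p$ are nonnegative, so $d_2\le3/(2a)$ as well. Thus $D\in[0,1]$ for $u\le2/3$, and $D\in[-1/2,7/4]$ for $u\le1$. If $u>1$, then $|1-D|\le3\alpha u/2$, and $|D|+|1-D|\le1+3\alpha u\le4\alpha u$. □

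We next follow a whole interval of starting points. Its image always contains a peak within one period of its maximum, so a long step cannot be timed to avoid the peaks.

**Lemma 2.** *Apply Algorithm 1 on $\mathbb R$ with $f'=\varphi$ and $k^0=t\in[0,1]$. Suppose that the parameters do not depend on $t$ and that $0\le\theta_j\le1/5$ for all $j$. Then*
$$\int_0^1k^n(t)^2\,dt\ge\frac13\exp\Big(-600\omega+\sum_{j<n}\big(h(\alpha_j)+h(\beta_j)\big)\Big).\tag{9}$$

*Proof.* All iterates are continuous in $t$ and vanish at $t=0$.

First, we show that for $t>0$ all iterates are positive and
$$k^j\ge k^{j-1}/3.\tag{10}$$
This holds for $j=0$. If it holds for $j$, then $x^j\ge(1-2\theta_j)k^j\ge3k^j/5$. Part 1 of Lemma 1 then gives $k^{j+1}\ge5x^j/9\ge k^j/3$.

Next, we bound the effect of inertia by proving
$$V(k^j)-V(x^j)\le\tfrac23\big(V(k^{j-1})-V(k^j)\big)_+.\tag{11}$$
This is clear if $k^{j-1}\le k^j$. Otherwise, $r=k^{j-1}/k^j\in(1,3]$, and
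$$x^j/k^j\ge1-(r-1)/5\ge r^{-1/2}.$$
The last inequality holds at $r=1$ and $r=3$, and hence between them by convexity. So $[\ln x^j,\ln k^j]$ is at most half as long as $[\ln k^j,\ln k^{j-1}]$. On the union of these intervals, the derivative (6) varies by a factor of at most $5^{1/100}<4/3$. This proves (11).

Put $E_j=\varepsilon(\alpha_j)+\varepsilon(\beta_j)$, $I_0=0$, and $I_{j+1}=\frac23(I_j+E_j)$. By induction, (11) and part 2 of Lemma 1 give, for all $t>0$,
$$V(k^j)-V(x^j)\le I_j,\qquad V(k^j)-V(k^{j+1})\le I_j+E_j.$$
Summing the recursion gives $\sum_{j<n}I_j\le2\sum_{j<n}E_j$.

Let $M_j=\max_tk^j(t)$. Then $V(\max_tx^j)\ge V(M_j)-I_j$. Each of $x^j$ and $y^j$ takes every value between $0$ and its maximum. Applying part 3 of Lemma 1 twice, we obtain
$$V(M_{j+1})\ge V(M_j)-I_j+\gamma(\alpha_j)+\gamma(\beta_j).$$
Since $V(M_0)=0$, it follows from (7) that
$$\ln M_n\ge-200\omega+\sum_{j<n}\big(\gamma(\alpha_j)+\gamma(\beta_j)-2E_j\big).\tag{12}$$

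It remains to estimate how many points stay near the maximum. For $t,t'\in[0,1]$, put $\delta_j=k^j(t)-k^j(t')$ and $e_j=\delta_j-\delta_{j-1}$. Then
$$\delta_{j+1}=D(\delta_j+\theta_je_j),\qquad e_{j+1}=(D-1)(\delta_j+\theta_je_j)+\theta_je_j,$$
where $D=D_1D_2$ is a product of difference quotients of $S_{\alpha_j}$ and $S_{\beta_j}$. A quotient at coinciding points is taken to be $1$. The identity $1-D=(1-D_1)+D_1(1-D_2)$ and part 4 of Lemma 1 give $|D|+|1-D|\le\ell(\alpha_j)\ell(\beta_j)$. As $2\theta_j\le1$,
$$|\delta_{j+1}|+|e_{j+1}|\le\ell(\alpha_j)\ell(\beta_j)\big(|\delta_j|+|e_j|\big).$$
Since $e_0=0$, the function $k^n$ is Lipschitz with constant $\Lambda=\prod_{j<n}\ell(\alpha_j)\ell(\beta_j)$. It rises from $0$ to $M_n$, and therefore
$$\int_0^1k^n(t)^2\,dt\ge\int_0^{M_n/\Lambda}(M_n-\Lambda s)^2\,ds=\frac{M_n^3}{3\Lambda}.$$
Combining this with (12) and (8) gives (9). □

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For each $\kappa\ge50$, there are a separable Hilbert space $H$, a $(1/\kappa)$-strongly convex function $f$ with $1$-Lipschitz gradient, and a point $k^0\ne k_*$ such that every run of Algorithm 1 with $g=0$, $\alpha_n,\beta_n\ge0$, and $0\le\theta_n\le1/5$ satisfies*
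$$\|k^n-k_*\|^2\ge c\,e^{-Cn/\kappa}R^2\qquad(n\ge0).\tag{13}$$
*In particular, for $\kappa=50N$, every such run satisfies*
$$f(k^n)-\min f\ge c'R^2/N\qquad(0\le n\le N),\tag{14}$$
*where $c'>0$ is an absolute constant.*

*Proof.* Put $T=\kappa/3>16$. For $a\in[2,T]$, let $\varphi_a$ be the function (4) with
$$\omega=\omega(a)=1+\frac{\ln\min\{a,T/a\}}{2500}.$$
Let $H=L^2([2,T]\times[0,1])$ with normalized Lebesgue measure, and define
$$f(x)=\frac1{T-2}\int_2^T\!\!\int_0^1\Phi_a(x(a,t))\,dt\,da,\qquad\Phi_a(y)=\int_0^y\varphi_a(z)\,dz.$$
Then $\nabla f(x)(a,t)=\varphi_a(x(a,t))$. Since $ae^{\omega(a)}\le eT$, (5) shows that $\nabla f$ is $1$-Lipschitz and that $f$ is $(1/\kappa)$-strongly convex. The minimizer is $k_*=0$. Take $k^0(a,t)=t$, so that $R^2=1/3$.

Algorithm 1 acts separately at each $(a,t)$, with common parameters. Write $h_a$ for the function $h$ in (8). We claim that
$$\int_2^Th_a(\alpha)\,da\ge-C_0\qquad\text{for all }\alpha\ge0,\tag{15}$$
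with $C_0$ independent of $\alpha$ and $T$.

If $u=\alpha/a\ge2$, then $\omega\le1+(\ln\alpha)/2500$, and so
$$h_a(\alpha)=2\ln(\alpha u)-\ln32-1206\,\omega\ge\tfrac32\ln\alpha-1209.\tag{16}$$
If $u<2$, then
$$h_a(\alpha)\ge-18\omega e^{-\omega}\frac\alpha a-\begin{cases}0,&u\le2/3,\\ 2,&2/3<u\le1,\\ 3+\ln\alpha,&1<u<2.\end{cases}\tag{17}$$
Splitting the integral at $a=\sqrt T$, we find
$$\int_2^T\omega e^{-\omega}\frac{da}a\le2\int_0^\infty\Big(1+\frac s{2500}\Big)e^{-1-s/2500}\,ds<4000.\tag{18}$$

Put $m=\min\{\alpha/2,T\}$. Within $[2,T]$, the set $\{u\ge2\}$ has length $(m-2)_+$. Each of the sets $\{1<u<2\}$ and $\{2/3<u\le1\}$ has length at most $m$. If $\{u<2\}$ is nonempty, then $\alpha=2m$. Hence (16)–(18) give
$$\int_2^Th_a(\alpha)\,da\ge\Big(\tfrac32(m-2)_+-m\Big)\ln\max\{\alpha,1\}-C_1m$$
with an absolute constant $C_1$.

If $m\le12$, then $\alpha\le24$, and the right side is bounded below by an absolute constant. If $m>12$, it is at least $m(\frac14\ln m-C_1)$, which is also bounded below. This proves (15).

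The mean of $\omega(a)$ over $[2,T]$ is at most $2$, because $\int_0^T\ln(T/a)\,da=T$. Averaging (9) over $a$, and using Jensen's inequality and (15), we obtain
$$\|k^n\|^2\ge\frac13\exp\Big(-1200-\frac{2C_0n}{T-2}\Big).$$
Since $T-2\ge\kappa/4$, this proves (13). Estimate (14) follows from $f(k)-\min f\ge\|k\|^2/(2\kappa)$. □

**Remark 4.** The orders in Theorem 3 are sharp, although its constants are very crude. Take (3) with $g=0$ and $\alpha_n=1/2$. The distance to $k_*$ does not increase [4]. Also, $\|\nabla f(p)-\nabla f(k^n)\|\le\frac12\|\nabla f(k^n)\|$, so the descent lemma gives
$$f(k^{n+1})\le f(k^n)-\tfrac3{16}\|\nabla f(k^n)\|^2.$$
Together with $f(k^n)-\min f\le R\|\nabla f(k^n)\|$, this yields $f(k^N)-\min f\le16R^2/(3N)$. If $f$ is $(1/\kappa)$-strongly convex, the error contracts by the factor $1-3/(8\kappa)$ at each step.

**Remark 5.** For fixed $N$, estimate (14) also holds in finite dimension, with $c'$ halved. Put $\bar\alpha=2eT\,3^N$. A step $\alpha\ge\bar\alpha$ has $p\le-y$ at every positive coordinate $y$, and so multiplies that coordinate by at least $\bar\alpha$. By the estimates leading to (10), all later iterates up to time $N$ are then at least $k^0$ pointwise.

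For the remaining runs, the parameters lie in a compact set, and the iterates are jointly continuous in the parameters and $(a,t)$. The Riemann sums of $\|k^n\|^2$ therefore converge uniformly over these runs. It suffices to replace $[2,T]\times[0,1]$ by a fine finite grid.

## 3. Application to Image Recovery

Given a blurring operator $A$ and an observed image $b$, the model used in [7] is the LASSO problem [18]
$$\min_k\Big\{F(k)=\tfrac12\|Ak-b\|^2+\lambda\|k\|_1\Big\}.\tag{19}$$
We take $\|A\|\le1$ and consider method (3), without inertia. Put
$$q(u)=1-u+u^2=\frac{1+u^3}{1+u}\ge e^{-u}\qquad(u\ge0).$$

We first consider least squares, that is, $\lambda=0$, where $A$ may act between Hilbert spaces. With $Q=A^*A$,
$$S_\alpha(k)-k_*=q(\alpha Q)(k-k_*).$$
Here step sizes do help. The same polynomial, with squared arguments, governs the extragradient method on biaffine problems, and the idea of power-law steps is due to [15]. The next theorem is the least-squares counterpart, with explicit constants. It shows that no quadratic example could prove Theorem 3.

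**Theorem 6.** *Let $\lambda=0$, and suppose that a minimizer exists.*

1. *For an integer $m\ge1$, take $\alpha_{j-1}=\frac12\max\{1,(m/j)^{4/3}\}$ for $1\le j\le7m$. Then $F(k^{7m})-\min F\le R^2/m^{4/3}$.*
2. *For each $N\ge1$, there are a least-squares problem on $L^2(0,1)$ and a point $k^0\ne k_*$ such that every run of (3) satisfies $F(k^n)-\min F\ge R^2/(90N^{4/3})$ for $n\le N$.*

*Proof.* We use the formula $\int_0^\infty\ln(1+t^{-r})\,dt=\pi/\sin(\pi/r)$ for $r>1$. Its value is $\sqrt2\pi$ for both $r=4$ and $r=4/3$. Thus
$$\int_0^\infty\ln q(xt^{-4/3})\,dt=0\qquad(x>0).\tag{20}$$

For part 1, put $P(x)=\prod_{j\ge1}q(xj^{-4/3})$ and $s=x^{3/4}$. Euler's sine product gives
$$\prod_{j\ge1}\Big(1+\frac{s^4}{j^4}\Big)=\frac{|\sin(\pi se^{i\pi/4})|^2}{\pi^2s^2}\le\frac{e^{\sqrt2\pi s}}{\pi^2s^2}.$$
The function $\psi(t)=\ln(1+xt^{-4/3})$ is convex, and $\int_0^1\psi\le\psi(1)+4/3$. By the trapezoidal inequality,
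$$\sum_{j\ge1}\psi(j)\ge\int_1^\infty\psi+\frac{\psi(1)}2\ge\sqrt2\pi s-\frac{\ln(1+x)}2-\frac43.$$
Consequently, $P(x)\le e^{4/3}\sqrt{1+x}/(\pi^2x^{3/2})\le1/x$ for $x\ge1$. For $x\le1$, every factor of $P$ is at most $1$. Hence $P(x)\le\min\{1,1/x\}$.

Put $\tau=m^{4/3}/2$. For $\sigma\in[0,1]$, the bound $\sum_{j>m}j^{-4/3}\le3m^{-1/3}$ gives
$$q(\sigma/2)^{6m}\le e^{-3m\sigma/2}\le\prod_{j>m}q(\tau\sigma j^{-4/3}).$$
So $0<\prod_{j<7m}q(\alpha_j\sigma)\le P(\tau\sigma)$. By the spectral theorem, the error is at most $\frac12R^2\sup_\sigma\sigma P(\tau\sigma)^2\le R^2/(2\tau)$.

For part 2, put $\kappa=(8N)^{4/3}$ and $X(t)=t^{-4/3}/\kappa$. Let $Q$ be multiplication by $\sigma(t)=\min\{X(t),1\}$, and take $A=Q^{1/2}$, $b=0$, and $k^0=1$. The integrand in (20) is first positive and then negative, so $\int_0^1\ln q(\alpha X)\,dt\ge0$. Since $d\ln q/d\ln u\le3$,
$$\int_0^1\ln q(\alpha\sigma)\,dt\ge-3\int_0^1(\ln X)_+\,dt=-4\kappa^{-3/4}.$$
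Jensen's inequality gives $\|k^n\|^2\ge\exp(-8n\kappa^{-3/4})\ge1/e$ for $n\le N$. As $\sigma\ge1/\kappa$, the error is at least $1/(2e\kappa)\ge1/(90N^{4/3})$. □

We now show that the $\ell_1$ term removes this polynomial gain. After a long step, soft thresholding transfers error into a direction of high curvature. Removing that error quickly transfers it back, enlarged.

Let $G\ge6$, $\Gamma\ge1$, and $a=\Gamma G$. On $\mathbb R^2$, put $k_*=(0,1)$ and $d=k-k_*$. Use the orthonormal coordinates $y=(d_2-d_1)/\sqrt2$ and $z=(d_2+d_1)/\sqrt2$, and define
$$f(k)=\frac{y^2}{2a}+\frac{z^2}2+d_1-d_2,\qquad g(k)=\|k\|_1.\tag{21}$$
Since $-\nabla f(k_*)=(-1,1)\in\partial g(k_*)$, the minimizer is $k_*$. Put $\Psi=\max\{y^2,yz/G\}$, and note that $\Psi\le\|d\|^2$. A superscript $+$ denotes the value after the step $S_\alpha$.

**Lemma 7.** *Suppose that $y>0$, $z\ge0$, and $(1+\alpha)\|d\|\le1/2$, and put $u=\alpha/a$. Then $y^+>0$, $z^+\ge0$, and $\Psi^+\ge e^{-2u-6/G}\Psi$. If $u\ge2$, then $\Psi^+\ge\Gamma\Psi$.*

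*Proof.* Let $Q$ be the Hessian of $f$ and put $w=(I-\alpha Q)d$, so that $\|w\|\le1/2$. The forward point is $(w_1-\alpha,\,1+w_2+\alpha)$. Soft thresholding gives
$$p-k_*=w-\big(\min\{(w_1)_+,2\alpha\},\,0\big).$$
Also,
$$d^+=(I-\alpha Q)(p-k_*)+\alpha Qd.\tag{22}$$
Therefore,
$$y^+=q(u)y+(1-u)s,\qquad z^+=q(\alpha)z-(1-\alpha)s,$$
where
$$s=\min\{s_0,\sqrt2\alpha\},\qquad s_0=\tfrac12\big((1-\alpha)z-(1-u)y\big)_+.$$
Since $s_0\le1/2$, we have $s=s_0$ whenever $\alpha\ge1$.

*Case 1: $\alpha<1$.* Here $u<1/6$, $y^+\ge e^{-u}y$, and $y^+\ge(1-u)(y+s)$. Since $s\le(1-\alpha)z/2$, we also have $z^+\ge z/2$. If $z\le Gy$, then $\Psi=y^2$ and the claim follows.

Suppose that $z>Gy$. If $s=s_0$, then $(1-\alpha)z\le y+2s$. Otherwise, $s=\sqrt2\alpha\ge\alpha z$. In both cases,
$$z-z^+=\alpha(1-\alpha)z+(1-\alpha)s\le y+2s.$$
If $s\ge y$, then $(y+s)z^+\ge yz$. If $s<y$, then $z^+\ge(1-3/G)z$. Hence
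$$y^+z^+\ge(1-u)(1-3/G)yz\ge e^{-2u-6/G}yz.$$

*Case 2: $\alpha\ge1$ and $u\le1$.* Here $s=0$, so $y^+\ge e^{-u}y$ and $z^+\ge z$.

*Case 3: $u>1$.* Now $s=\frac12((u-1)y-(\alpha-1)z)_+$. Using $q(\alpha)\ge\max\{\alpha,(\alpha-1)^2\}$, we obtain
$$y^+\ge\frac{1+u^2}2\,y,\qquad z^+\ge\max\Big\{\alpha z,\frac{(\alpha-1)(u-1)}2\,y\Big\}.$$
Thus $\Psi^+\ge\Psi$. If $u\ge2$, then $y^+\ge2y$ and $z^+\ge\max\{\Gamma z,ay/2\}$, so $y^+z^+/G\ge\Gamma\Psi$. □

**Theorem 8.** *There is an absolute constant $C$ with the following property. For each $N\ge3$ and $\lambda>0$, there are a problem (19) of dimension $O(\ln N)$ and a point $k^0\ne k_*$ such that*
$$\mu I\preceq A^*A\preceq I,\qquad\mu\ge N^{-1}e^{-C\sqrt{\ln N}},$$
*and every run of (3) satisfies*
$$\|k^n-k_*\|^2\ge\frac{R^2}e,\qquad F(k^n)-\min F\ge\frac{\mu R^2}{2e}\qquad(n\le N).\tag{23}$$

*Proof.* By scaling $k$ and $b$, we may assume that $\lambda=1$. Put $\eta=1/(2\sqrt{\ln N})$ and $\Gamma=e^{20/\eta}$. Let $J$ be the least integer with $2^{(1-\eta)J}\ge10N/\eta$.

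Take the direct sum of the problems (21) with $G_j=6\cdot2^j$ and $a_j=\Gamma G_j$, for $0\le j\le J$. Its dimension is $\nu=2(J+1)=O(\ln N)$. Its Hessian $Q$ is positive definite, so up to a constant it has the form (19) with $A=Q^{1/2}$. The least eigenvalue of $Q$ is $\mu=1/a_J$, where
$$a_J\le12e^{20/\eta}(10N/\eta)^{1+2\eta}\le Ne^{C\sqrt{\ln N}}.$$

Let $\pi_0,\dots,\pi_J$ be probabilities proportional to $2^{(1-\eta)j}$. Start block $j$ at $y=R\sqrt{\pi_j}$ and $z=0$, with $R>0$ to be chosen. From now on, $d=k-k_*$ denotes the full error vector. Call a step *local* if $(1+\alpha)\|d\|\le1/2$.

First, suppose that the first $n\le N$ steps are local. By Lemma 7, a step $\alpha$ changes $\ln\Psi$ in block $j$ by at least
$$h_j(\alpha)=\begin{cases}20/\eta,&\alpha\ge2a_j,\\ -2\alpha/a_j-2^{-j},&\alpha<2a_j.\end{cases}$$
We claim that $\sum_j\pi_jh_j(\alpha)\ge-1/N$. This is clear if $\alpha\ge2a_J$. Otherwise, let $i$ be the least index with $\alpha<2a_i$. Then $h_j(\alpha)\ge-5\cdot2^{i-j}$ for $j\ge i$, and so
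$$\sum_{j\ge i}\pi_jh_j(\alpha)\ge-\frac{5\pi_i}{1-2^{-\eta}}\ge-\frac{10\pi_i}\eta.$$
If $i\ge1$, the term $20\pi_{i-1}/\eta\ge10\pi_i/\eta$ compensates for this loss. If $i=0$, the loss is at most $10\pi_0/\eta\le1/N$. The claim follows. By Jensen's inequality,
$$\|k^n-k_*\|^2\ge R^2\sum_j\pi_j\exp\Big(\sum_{l<n}h_j(\alpha_l)\Big)\ge R^2/e.$$

Next, we treat runs that contain a nonlocal step. Identity (22) holds for every step. Monotonicity of the proximal operator gives $\langle p-k_*,w\rangle\ge0$, and hence
$$\langle d^+,d\rangle\ge\alpha\mu\|d\|^2,\qquad\|d^+\|\ge\alpha\mu\|d\|.\tag{24}$$
Each coordinate of $p-k_*-w$ has modulus at most $2\alpha$. Since $q\ge3/4$, (22) also gives
$$\|d^+\|\ge\tfrac34\|d\|-2\alpha\sqrt\nu\qquad(\alpha\le1).\tag{25}$$

Put $\zeta=\mu/(8\sqrt\nu)$ and let $0<r\le1$. Use (25) when $\alpha\le r/(8\sqrt\nu)$, and use (24) otherwise. For every step size, we obtain
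$$\|d\|\ge r\quad\Longrightarrow\quad\|d^+\|\ge\zeta r^2.\tag{26}$$
A nonlocal step has $\|d\|>1/4$ or $\alpha\|d\|>1/4$. By (26) or (24), it produces $\|d^+\|\ge\zeta/16$.

Define $r_0=\zeta/16$ and $r_{l+1}=\zeta r_l^2$, and choose $R=r_N$. This number does not depend on the step sizes. By (26), after a nonlocal step all iterates up to time $N$ remain at distance at least $R$ from $k_*$.

This proves the first inequality in (23) for all runs. The second follows from the $\mu$-strong convexity of $F$. □

**Remark 9.** On the problem of Theorem 8, no linesearch lets (3) halve the distance to $k_*$ within $N$ steps. By strong convexity and the rates in [3, 11], FISTA halves it within $N^{1/2+o(1)}$ steps, and FBS with the steps of [11] does so within $O(N^{0.79})$. This is a worst-case statement. The example starts very near a minimizer at which strict complementarity fails, and it does not contradict the experiments of [7].

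## 4. Conclusion

For smooth convex minimization, a constant step size already gives the iterates of Tseng's algorithm their best possible worst-case order. No linesearch or other step size rule improves this order, even with two Tseng steps per iteration and inertial parameters up to $1/5$. Without inertia, step sizes improve the order to exactly $N^{-4/3}$ for least squares, but they give no polynomial improvement over $1/N$ for LASSO. When step sizes are optimized, Tseng's correction therefore makes the forward-backward algorithm polynomially slower in the worst case. Our results do not cover larger inertial parameters or averages of the iterates. It also remains open whether the factor $e^{-C\sqrt{\ln N}}$ in Theorem 8 can be replaced by a constant.
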